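# Smallest Complete Finite Prefixes for Symbolically Compact High-Level Nets, Safe or Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbolic unfolding of a finite high-level Petri net has a complete finite prefix exactly if the number of firings needed to reach a marking is bounded. Würdemann, Chatain, Haar, and Panneke construct such a prefix when the net is also safe and its guards belong to a decidable first-order theory. We remove the safety assumption and make the result optimal: for finite nets with such guards, we compute a complete prefix with the fewest events whenever a finite one exists. Given an oracle for the theory, the running time is polynomial in the sizes of the net and the result. A simpler algorithm, whose queries have one quantifier alternation, keeps fewer non-cut-off events than there are reachable markings up to symmetry. We also give safe nets whose smallest complete prefix has linear size, while every adequate order yields one of exponential size.

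**Keywords:** Petri Nets, High-level Petri Nets, Symbolic Unfoldings, Complete Finite Prefixes

## Introduction

The unfolding of a place/transition (P/T) Petri net describes its runs as partial orders. McMillan [14] shows how to compute, for a bounded net, a finite prefix of the unfolding that represents every reachable marking. Esparza, Römer, and Vogler [6] base this construction on *adequate orders*. For safe nets they give a total one, with which the prefix has no more non-cut-off events than the net has reachable markings.

In high-level nets, tokens carry colors and transitions carry guards. Chatain and Jard [4] define their *symbolic unfolding*, in which one event stands for many firing modes. Würdemann, Chatain, Haar, and Panneke [17] extend the algorithm of [6] to this setting. Their main theorem [17, Sec. 4.3] concerns finite **safe** nets with decidable guards in which every reachable marking can be reached within a bounded number of firings. For every adequate order that refines cardinality, their algorithm terminates on these nets with a complete finite prefix. They leave the extension to $k$-bounded nets open.

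In this paper we treat all finite nets with decidable guards that have a complete finite prefix. We call a finite prefix a *core* if it represents all reachable markings. Adding its possible extensions as cut-off events makes it complete. Let $\mu$ be the least number of events in a core, and let $r$ be the number of reachable markings up to color symmetry, possibly infinite. Running times are relative to an oracle for the theory of the guards. We prove the following.

- A saturation algorithm terminates exactly if a complete finite prefix exists. It returns a core with at most $r-1$ events, in time polynomial in the sizes of the net and of that core. Like the algorithm of [17], it needs only $\exists\forall$ queries (Theorem 2.3, Proposition 3.3).
- With further quantifiers, a smallest core and a smallest complete prefix can each be computed in time polynomial in the sizes of the net and the result. This is our main theorem (Theorem 4.1).
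- If a finite bound $\rho\ge r$ is given and the oracle supplies witnesses, then $\exists\forall$ queries yield a core with $O(\mu\log(2\rho))$ events, in expected time polynomial in the size of the net, $\mu$, and $\log\rho$ (Theorem 4.2). They do not allow deterministic exact minimization in time polynomial in the size of the net and $\mu$, unless the polynomial hierarchy collapses (Proposition 4.3).

The main theorem also improves on [17] for safe nets. We give safe nets with a complete prefix of $7n+1$ events on which both cut-off criteria of [17] keep at least $2^n$ non-cut-off events, for every adequate order (Proposition 5.1).

### Distinctions from Earlier Work

- For bounded P/T nets, [6] recovers its size bound by unfolding an associated safe net, which may lose concurrency. Our bound holds in the unfolding of the given net, and it is additive over independent components.
- Heljanko [7] shrinks prefixes by comparing events with non-local configurations. Khomenko, Koutny, and Vogler [11] and Bonet et al. [2] give general frameworks for cut-offs. These approaches rest on a well-founded comparison of configurations. We test a fixed-point property of the whole prefix instead.
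- Cores are the finite marking-complete prefixes in the terminology of [10]. Logical encodings of the configurations of a fixed prefix are standard [8, 9]. Quantified formulas are used for diameter checks in [1] and for cut-off checks in merged processes in [12]. In our encoding the prefix itself is an unknown.
- Theorem 4.2 adapts the halving method [13] in the sampled form of Bshouty et al. [3]. It uses the isolation argument of Valiant and Vazirani [16].

## 1. High-level nets & their symbolic unfoldings

We recall the notions of [4, 17], in a form suited to places that hold several tokens.

### 1.1. High-level nets

A net $N$ has a set $\mathit{Col}$ of colors and finite sets $P$ of places and $T$ of transitions. A transition $t$ has finitely many input arcs $(p_{t,1},u_{t,1}),(p_{t,2},u_{t,2}),\dots$ and output arcs $(q_{t,1},v_{t,1}),(q_{t,2},v_{t,2}),\dots$. Each arc consists of a place and a variable, and repetitions are allowed. The *guard* $\iota(t)$ is a formula over these variables. A *mode* of $t$ is an assignment $\sigma$ of colors to them that satisfies $\iota(t)$.

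A *marking* is a finite multi-set over $P\times\mathit{Col}$. Applying a mode $\sigma$ to the input and output arcs gives multi-sets $\mathit{pre}(t,\sigma)$ and $\mathit{post}(t,\sigma)$. We write $M[t,\sigma\rangle$ if $\mathit{pre}(t,\sigma)\le M$. We write $M[t,\sigma\rangle M'$ if moreover $M'=M-\mathit{pre}(t,\sigma)+\mathit{post}(t,\sigma)$.

The initial markings are given by places $p_1,\dots,p_k$, not necessarily distinct, and a satisfiable formula $\mathit{init}(x_1,\dots,x_k)$. Each solution gives the marking with tokens $(p_1,x_1),\dots,(p_k,x_k)$. We denote by $\mathcal R$ the set of reachable markings, and by $\mathcal R_d$ the set of those reachable in at most $d$ firings. The size of the description of $N$ is $|N|$.

Throughout the paper, *net* means a finite net with the following two properties.

**(1)** The guards and $\mathit{init}$ are formulas of a structure on $\mathit{Col}$, with equality, whose first-order theory is decidable.

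**(2)** Every transition has an input arc.

Property (2) is the usual convention for unfoldings. A transition without input arcs either never changes the marking or makes the number of tokens unbounded.

A net is *$b$-bounded* if no reachable marking has more than $b$ tokens on a place, and *safe* if it is 1-bounded. It is *symbolically compact* if $\mathcal R=\mathcal R_d$ for some $d$. Unlike [17], we do not include safety in this term. A *P/T net* has one color and trivial guards.

A *symmetry* of $N$ is a permutation of $\mathit{Col}$ that preserves the truth values of $\mathit{init}$ and of all guards. The symmetries form a group acting on $\mathcal R$. We write $r(N)$ for the number of orbits, so $r(N)\le|\mathcal R|$.

### 1.2. Symbolic unfoldings

We define *conditions* and *candidates* inductively. There are $k$ initial conditions, labeled $p_1,\dots,p_k$. Let $t$ have $n$ input arcs, and let $b_1,\dots,b_n$ be distinct conditions labeled $p_{t,1},\dots,p_{t,n}$. Then
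$$e=\big(t,\{(b_1,u_{t,1}),\dots,(b_n,u_{t,n})\}\big)$$
is a candidate with label $t$ and input conditions $b_1,\dots,b_n$. For the $i$-th output arc of $t$ it has an output condition $(e,i)$, labeled $q_{t,i}$.

The *cone* $[e]$ consists of $e$ and the cones of the candidates that produce its input conditions. A set of candidates is *causally closed* if it contains the cone of each of its members.

Let $C$ be finite and causally closed. An *instantiation* $\theta$ of $C$ assigns a color $\theta(b)$ to every initial condition and every output condition of $C$, and a mode $\theta_e$ to every $e\in C$, such that:

- the colors of the initial conditions satisfy $\mathit{init}$;
- for every $e\in C$, written as above, $\theta(b_a)=\theta_e(u_{t,a})$ and $\theta((e,i))=\theta_e(v_{t,i})$ for all $a$ and $i$.

The set $C$ is a *configuration* if it has an instantiation and no two of its members share an input condition. Causally closed subsets of configurations are configurations.

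An *event* is a candidate whose cone is a configuration. The events, their output conditions, and the initial conditions form the *symbolic unfolding*. In the language of [4, 17], the events are the candidates that are free of self-conflict and have a satisfiable predicate.

The set $\mathit{cut}(C)$ consists of the initial conditions and the output conditions of $C$, minus the input conditions of $C$. Their labels and colors form the marking $\mathit{mark}(C,\theta)$. The set of these markings, over all instantiations, is $\mathcal M(C)$.

We say that $(C,\theta)$ *enables* the candidate $e$ above in a mode $\sigma$ of $t$ if $b_a\in\mathit{cut}(C)$ and $\theta(b_a)=\sigma(u_{t,a})$ for all $a$.

**Example 1.1.** The P/T net $D_n$ has places $c_0,\dots,c_n$ and $d_1,\dots,d_n$. Initially, $c_0$ holds one token and each $d_i$ holds two. Transition $t_i$ takes one token each from $c_{i-1}$ and $d_i$, and puts one on $c_i$.

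This net is 2-bounded and has $n+1$ reachable markings. Its unfolding has an event $e_u$ labeled $t_i$ for every word $u\in\{1,2\}^i$, where $u_j$ records which token of $d_j$ was taken. These are $2^{n+1}-2$ events.

### 1.3. Basic properties

The following facts are essentially those of [17, Sec. 1.3]. We include the proof to show that they do not need safety.

**Lemma 1.2.** Let $C$ be a configuration with instantiation $\theta$, and let $M=\mathit{mark}(C,\theta)$.

(a) Suppose $(C,\theta)$ enables a candidate $e$ with label $t$ in mode $\sigma$. Then $C\cup\{e\}$ is a configuration, and $\theta$ extends to an instantiation $\theta'$ with $\theta'_e=\sigma$ and $M[t,\sigma\rangle\mathit{mark}(C\cup\{e\},\theta')$.

(b) If $M[t,\sigma\rangle$, then $(C,\theta)$ enables some event labeled $t$ in mode $\sigma$.

(c) If $e$ is causally maximal in $C$, then $C\setminus\{e\}$ with the restriction of $\theta$ enables $e$ in mode $\theta_e$.

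Consequently $\mathcal M(C)\subseteq\mathcal R_{|C|}$, and every reachable marking lies in some $\mathcal M(C)$.

**Proof.** (a) The input conditions of $e$ lie in the cut. Hence their producers are in $C$, and no member of $C$ consumes them. Since $e$ has an input condition, $e\notin C$. Color the output conditions of $e$ according to $\sigma$. This gives an instantiation, and the cut loses $\mathit{pre}(t,\sigma)$ and gains $\mathit{post}(t,\sigma)$.

(b) The inequality $\mathit{pre}(t,\sigma)\le M$ lets us assign to the input arcs of $t$ distinct conditions of the cut with the required labels and colors. The resulting candidate is enabled, and it is an event by (a).

(c) The input conditions of $e$ are initial or produced in $C\setminus\{e\}$. No other member of $C$ consumes them, and their colors agree with $\theta_e$.

The two consequences follow by induction, from (c) and (a), and from (b) and (a), respectively. ∎

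## 2. Complete prefixes without adequate orders

A *prefix* is a causally closed set $\beta$ of events. It *represents* the markings in $\mathcal M(\beta)$, the union of $\mathcal M(C)$ over all configurations $C\subseteq\beta$.

The set $\mathit{PE}(\beta)$ of *possible extensions* contains the events $e\notin\beta$ with $[e]\setminus\{e\}\subseteq\beta$. It is finite if $\beta$ is finite. We put $\beta^+=\beta\cup\mathit{PE}(\beta)$.

### 2.1. Cores and redundant events

The first notion below is taken from [17].

**Definition 2.1.** A prefix $\beta$ is *complete* if for every $M\in\mathcal R$ there are a configuration $C\subseteq\beta$ and an instantiation $\theta$ such that

i) $\mathit{mark}(C,\theta)=M$, and

ii) whenever $M[t,\sigma\rangle$, the pair $(C,\theta)$ enables an event of $\beta$ labeled $t$ in mode $\sigma$.

A finite prefix $\beta$ is a *core* if $\mathcal M(\beta)=\mathcal R$. An event $e\in\mathit{PE}(\beta)$ is *redundant* for $\beta$ if $\mathcal M(\beta\cup\{e\})=\mathcal M(\beta)$.

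We write $\mu(N)$ and $\nu(N)$ for the least number of events in a core and in a complete prefix, respectively. For a set $\mathcal X$ of markings, $\mathit{succ}(\mathcal X)$ is the set of its successors under one firing.

**Lemma 2.2.** Let $\beta$ be a finite prefix.

(a) $\mathcal M(\beta)\cup\mathit{succ}(\mathcal M(\beta))=\mathcal M(\beta)\cup\bigcup_{e\in\mathit{PE}(\beta)}\mathcal M(\beta\cup\{e\})$.

(b) $\beta$ is a core iff $\mathit{succ}(\mathcal M(\beta))\subseteq\mathcal M(\beta)$ iff all possible extensions of $\beta$ are redundant.

(c) If $\beta$ is a core, then $\beta^+$ is a complete finite prefix and $\mathcal R=\mathcal R_{|\beta|}$.

(d) $\mathcal M(\beta)$ is a nonempty union of orbits.

**Proof.** (a) Let $C\subseteq\beta$ be a configuration. By Lemma 1.2(b) and (a), each successor of $\mathit{mark}(C,\theta)$ lies in $\mathcal M(C\cup\{e\})$ for some $e\in\beta^+$.

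Conversely, let $e\in\mathit{PE}(\beta)$. A configuration in $\beta\cup\{e\}$ either lies in $\beta$ or has $e$ as a maximal event. In the second case its markings are successors of markings in $\mathcal M(\beta)$, by Lemma 1.2(c) and (a).

(b) We have $\mathcal R_0\subseteq\mathcal M(\beta)\subseteq\mathcal R$, and $\mathcal R$ is the least superset of $\mathcal R_0$ closed under successors. This gives the first equivalence. The second follows from (a).

(c) Represent $M\in\mathcal R$ by a pair $(C,\theta)$ with $C\subseteq\beta$. Then $M\in\mathcal R_{|\beta|}$. Every event enabled by $(C,\theta)$ lies in $\beta^+$, so ii) follows from Lemma 1.2(b).

(d) The set contains $\mathcal R_0$. Instantiations are defined by $\mathit{init}$, guards, and equalities, so symmetries map instantiations to instantiations. ∎

For a core $\beta$, we regard the members of $\mathit{PE}(\beta)$ as the *cut-off events* of $\beta^+$. Its non-cut-off events are then exactly those of $\beta$.

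### 2.2. The saturation algorithm

Lemma 2.2(b) suggests adding events until all possible extensions are redundant. We do so in rounds, so that no part of the net is postponed forever.

**Algorithm 1 (Saturation).**

```
β ← ∅
repeat
    γ ← β
    while some e ∈ PE(γ) satisfies M(γ ∪ {e}) ⊈ M(β) do
        β ← β ∪ {e} for one such e
until β = γ
return β
```

**Theorem 2.3.** For a net $N$, the following are equivalent:

1. $N$ is symbolically compact.
2. Algorithm 1 terminates.
3. The symbolic unfolding has a core.
4. The symbolic unfolding has a complete finite prefix.

In this case, whatever choices the algorithm makes, its result $\beta$ is a core, $\beta^+$ is complete, and
$$|\beta|\le r(N)-1.$$
If $N$ is a disjoint union of nets $N_1,\dots,N_c$ whose initial markings are chosen independently, then also $|\beta|\le\sum_i(r(N_i)-1)$.

**Proof.** At all times $\beta$ is a prefix containing $\gamma$. Once $e\in\mathit{PE}(\gamma)$ has been added, we have $\mathcal M(\gamma\cup\{e\})\subseteq\mathcal M(\beta)$. Since $\mathit{PE}(\gamma)$ is finite, every round ends.

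At the end of a round, Lemma 2.2(a) gives
$$\mathcal M(\gamma)\cup\mathit{succ}(\mathcal M(\gamma))\subseteq\mathcal M(\beta).$$
Hence $\mathcal R_i\subseteq\mathcal M(\beta)$ after round $i$. If $\mathcal R=\mathcal R_d$, the algorithm therefore stops after at most $d+1$ rounds. When it stops we have $\beta=\gamma$, so $\beta$ is a core by the same inclusion and Lemma 2.2(b). This proves $1\Rightarrow2\Rightarrow3$.

Lemma 2.2(c) gives $3\Rightarrow4$. It also gives $4\Rightarrow1$, because a complete finite prefix is a core.

Each added event strictly enlarges $\mathcal M(\beta)$, since $\mathcal M(\gamma\cup\{e\})\subseteq\mathcal M(\beta\cup\{e\})$. By Lemma 2.2(d), this can happen at most $r(N)-1$ times.

In a disjoint union, $\beta$ splits into prefixes $\beta_i$ of the components. The set $\mathcal M(\beta)$ consists of all sums $M_1+\dots+M_c$ with $M_i\in\mathcal M(\beta_i)$. An event added to $\beta_i$ must therefore enlarge $\mathcal M(\beta_i)$, which can happen at most $r(N_i)-1$ times. ∎

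The counting argument also shows that the algorithm terminates whenever $r(N)$ is finite. This covers all bounded nets with finitely many colors. It also covers all bounded nets over $(\mathbb Q,<)$ with rational constants, since tuples of bounded length have finitely many order types relative to the constants of the net.

**Example 2.4.** On $D_n$, round $i\le n$ adds one event labeled $t_i$. The core has $n$ events, and the complete prefix has $2n$.

Redundancy need not persist, which is why the algorithm examines old extensions again. Let $p$ hold two tokens, and let $c$ and $d$ hold one each. Let $t$ consume from $p$ and $c$, and let $s$ consume from $p$ and $d$, both without output. Write $t^j$ and $s^j$ for the events that use the $j$-th token of $p$. Then $t^2$ is redundant for $\{t^1\}$. It is not redundant for $\{t^1,s^1\}$, because $\{s^1,t^2\}$ represents the empty marking.

## 3. Checking completeness symbolically

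We now express the tests of Section 2 by formulas of polynomial length.

A *query* is a sentence built from guards, $\mathit{init}$, equalities between colors, and Boolean variables. Queries are decidable by property (1), since Boolean quantifiers can be expanded. When classifying a query by its quantifier prefix, we treat guards and $\mathit{init}$ as atomic. In this sense, the cut-off test of [17, Sec. 5] is the negation of an $\exists\forall$ query. That test lists configurations one by one, and there can be exponentially many.

**In all time bounds, a query costs its length.** The time spent inside the decision procedure is not counted. If a query is true, values for the Boolean variables in its leading existential block can be found by fixing them one at a time.

### 3.1. Codes of prefixes

Let $\alpha$ be the largest number of input or output arcs of a transition. We describe a list of at most $m$ candidates using positions $1,\dots,m$. A *slot* names a condition: $(0,i)$ names the $i$-th initial condition, and $(j,i)$ with $i\le\alpha$ names the $i$-th output of position $j$.

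Let $w$ consist of the bits $\mathit{tr}_{j,t}$ and $\mathit{in}_{j,a,s}$, for positions $j$, transitions $t$, indices $a\le\alpha$, and slots $s$. The first says that position $j$ has label $t$. The second says that its $a$-th input arc uses slot $s$. We call $w$ an *$m$-code* if the following hold.

1. Every position has at most one label.
2. If $j$ has label $t$, each input arc $a$ of $t$ uses exactly one slot. This slot is either $(0,i)$ with $p_i=p_{t,a}$, or $(j',i)$ where $j'<j$ has a label $t'$ with $q_{t',i}=p_{t,a}$. Different arcs of $j$ use different slots. All remaining $\mathit{in}$-bits are false.
3. No two positions have the same label $t$ and the same set $\{(s,u_{t,a})\mid\mathit{in}_{j,a,s}\}$.

These requirements form a propositional formula $\mathit{code}_m(w)$ of length polynomial in $|N|+m$.

By induction on the position, the labeled positions of a code denote pairwise distinct candidates, and distinct slots denote distinct conditions. The listed candidates form a causally closed set. Let $\beta(w)$ be the set of events among them. It is a prefix, and its configurations are exactly the configurations that consist of listed candidates.

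Conversely, listing events in causal order shows that every prefix with at most $m$ events equals $\beta(w)$ for some $m$-code $w$.

### 3.2. Formulas for markings and completeness

Let $z$ consist of a Boolean variable $c_j$ for each position, a color variable $x_s$ for each slot, and a copy $y_j$ of the net's variables for each position. Put $c_0=\mathit{true}$. The formula $\mathit{run}(w,z)$ is the conjunction of $\mathit{init}(x_{(0,1)},\dots,x_{(0,k)})$ and all instances of

$$c_j\to\bigvee_t\mathit{tr}_{j,t},\qquad c_j\wedge\mathit{in}_{j,a,(j',i)}\to c_{j'},$$

$$\neg\big(c_j\wedge c_{j'}\wedge\mathit{in}_{j,a,s}\wedge\mathit{in}_{j',a',s}\big)\qquad(j\ne j'),$$

$$c_j\wedge\mathit{tr}_{j,t}\to\Big(\iota(t)[y_j]\wedge\bigwedge_{a,s}\big(\mathit{in}_{j,a,s}\to x_s=y_j(u_{t,a})\big)\wedge\bigwedge_i x_{(j,i)}=y_j(v_{t,i})\Big).$$

Let $\mathit{on}_{s,p}(w,z)$ be the propositional formula saying that the slot $s=(j,i)$ denotes a condition labeled $p$, that $c_j$ holds, and that no position $j'$ with $c_{j'}$ uses $s$.

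A *marking expression* is a list of triples $(\varphi,p,x)$. A triple is *active* if $\varphi$ holds, and it then contributes one token $(p,x)$. Sums of expressions are concatenations. We regard $\mathit{pre}(t,y)$ and $\mathit{post}(t,y)$ as expressions in which all triples are active.

For expressions $A$ and $B$, the relation $A\le B$ has an existential formula of polynomial length. It guesses a Boolean matrix and states that this is an injection from the active triples of $A$ to those of $B$ that preserves places and colors. Thus $A=B$ is existential as well.

Let $\mathit{mk}(w,z)$ be the list of all triples $(\mathit{on}_{s,p}(w,z),p,x_s)$, and put
$$\mathit{rep}(w,A)=\exists z'\,\big(\mathit{run}(w,z')\wedge\mathit{mk}(w,z')=A\big).$$

**Lemma 3.1.** Let $w$ be a code. The solutions of $\mathit{run}(w,z)$ describe exactly the configurations $C\subseteq\beta(w)$ with their instantiations $\theta$, and $\mathit{mk}(w,z)$ evaluates to $\mathit{mark}(C,\theta)$. In particular, $\mathit{rep}(w,A)$ holds iff $A\in\mathcal M(\beta(w))$.

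**Proof.** Let $C$ contain the candidates at the positions with $c_j$ true. The first displayed line says that these positions are labeled and that $C$ is causally closed. The second says that no input condition is shared. The third, together with $\mathit{init}$, says that the values of $x_s$ and $y_j$ form an instantiation. Finally, $\mathit{on}_{s,p}$ holds exactly for the conditions of $\mathit{cut}(C)$ labeled $p$. ∎

Let $\mathit{core}(w)$ be the conjunction, over all $t\in T$, of
$$\begin{aligned}\forall z,y\ \Big(&\mathit{run}(w,z)\wedge\iota(t)[y]\wedge\mathit{pre}(t,y)\le\mathit{mk}(w,z)\\&\to\exists z'\,\big(\mathit{run}(w,z')\wedge\mathit{mk}(w,z')+\mathit{pre}(t,y)=\mathit{mk}(w,z)+\mathit{post}(t,y)\big)\Big).\end{aligned}$$

To express condition ii) of completeness, put
$$\mathit{en}_t(w,z,y)=\bigvee_j\Big(\mathit{tr}_{j,t}\wedge\bigwedge_{a,s}\big(\mathit{in}_{j,a,s}\to(\mathit{on}_{s,p_{t,a}}(w,z)\wedge x_s=y(u_{t,a}))\big)\Big),$$
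and let $\mathit{compl}(w)$ be
$$\begin{aligned}\forall z\ \Big(\mathit{run}(w,z)\to\exists z'\,\Big(&\mathit{run}(w,z')\wedge\mathit{mk}(w,z')=\mathit{mk}(w,z)\\&\wedge\bigwedge_t\forall y\,\big(\iota(t)[y]\wedge\mathit{pre}(t,y)\le\mathit{mk}(w,z')\to\mathit{en}_t(w,z',y)\big)\Big)\Big).\end{aligned}$$

**Proposition 3.2.** For an $m$-code $w$, the formula $\mathit{core}(w)$ holds iff $\beta(w)$ is a core, and $\mathit{compl}(w)$ holds iff $\beta(w)$ is complete. Both formulas can be written, with $w$ free, in time polynomial in $|N|+m$. The first is of type $\forall\exists$.

**Proof.** By Lemma 3.1, $\mathit{core}(w)$ says that $\mathcal M(\beta(w))$ is closed under successors. The first claim follows from Lemma 2.2(b).

For a mode $y$, the formula $\mathit{en}_t$ says that a listed candidate labeled $t$ is enabled in that mode. By Lemma 1.2(a), this candidate is an event and hence lies in $\beta(w)$. Thus $\mathit{compl}(w)$ says that i) and ii) can be met for every $M\in\mathcal M(\beta(w))$.

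This is necessary for completeness, because $\mathcal M(\beta(w))\subseteq\mathcal R$. It is also sufficient: by Lemma 1.2(a) it implies that $\mathcal M(\beta(w))$ is closed under successors, and therefore equal to $\mathcal R$.

All indices range over sets of polynomial size. In $\mathit{core}(w)$, the existential formula for $\le$ occurs in a premise, so its quantifiers join the universal block. ∎

**Proposition 3.3.** Algorithm 1 can be executed with $\exists\forall$ queries. If it returns $\beta$, it takes time polynomial in $|N|+|\beta|$. The prefix $\beta^+$ can then be listed in time polynomial in $|N|+|\beta^+|$.

**Proof.** Let $w'$ be a code of the current $\beta$. Let $w$ have $m=|\gamma|+1$ positions, of which the first $|\gamma|$ are fixed to list $\gamma$. Ask whether there are values for $z$ and for the bits of the last position such that
$$\mathit{code}_m(w)\wedge\mathit{run}(w,z)\wedge\neg\mathit{rep}\big(w',\mathit{mk}(w,z)\big).$$
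This is an $\exists\forall$ query. The possible prefixes $\beta(w)$ are $\gamma$ and the sets $\gamma\cup\{e\}$ with $e\in\mathit{PE}(\gamma)$. Since $\mathcal M(\gamma)\subseteq\mathcal M(\beta)$, the query is true iff the loop condition holds, and a solution names a suitable $e$.

For the final $\beta$, the loop condition succeeds $|\beta|$ times and fails at most $|\beta|+1$ times. This gives the time bound.

To list $\mathit{PE}(\beta)$, fix the first positions to list $\beta$ and the extensions found so far. Allow the last position $m$ to use only initial slots and output slots of $\beta$, and ask for a solution of $\mathit{code}_m(w)\wedge\mathit{run}(w,z)\wedge c_m$. The solutions name exactly the extensions not yet found. Repeat until there is none. ∎

## 4. Smallest complete prefixes

Algorithm 1 never adds a redundant event. A smallest core may need such events, as Section 5 shows. Since the formulas above have the code as a free variable, we can search over whole prefixes.

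### 4.1. Exact minimization

The following algorithm takes as a parameter a formula $\Phi$, either $\mathit{core}$ or $\mathit{compl}$.

**Algorithm 2 (Minimization).**

```
for m = 0, 1, 2, … do
    if ∃w (code_m(w) ∧ Φ(w)) then
        find such a w bit by bit
        return the candidates listed by w
```

**Theorem 4.1.** Let $N$ be a finite high-level net satisfying (1) and (2), safe or not. For either choice of $\Phi$, Algorithm 2 terminates iff the symbolic unfolding of $N$ has a complete finite prefix, that is, iff $N$ is symbolically compact. In that case, with queries charged by their length:

(a) For $\Phi=\mathit{compl}$, it returns a complete prefix with exactly $\nu(N)$ events, in time polynomial in $|N|+\nu(N)$.

(b) For $\Phi=\mathit{core}$, it returns a core with exactly $\mu(N)$ events, in time polynomial in $|N|+\mu(N)$. Moreover, $\mu(N)\le r(N)-1$.

**Proof.** The prefixes $\beta(w)$ given by $m$-codes are exactly those with at most $m$ events. By Proposition 3.2, the query for $m$ is therefore true iff a complete prefix, respectively a core, with at most $m$ events exists. Theorem 2.3 now gives the claim on termination and the bound on $\mu(N)$.

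The first successful $m$ is $\nu(N)$, respectively $\mu(N)$. By minimality, $|\beta(w)|=m$. So all listed candidates are events, and the algorithm returns $\beta(w)$.

It asks $m+1$ queries to find $m$, and one more for each bit of $w$. Each query has length polynomial in $|N|+m$. ∎

The output of the algorithm in [17] is a complete prefix, and the completeness proof there shows that its non-cut-off events form a core. On the nets treated in [17], the results in (a) and (b) are therefore never larger than these two sets, respectively.

### 4.2. Approximation with one quantifier alternation

The queries in Theorem 4.1(b) have type $\exists\forall\exists$, where the first block is Boolean. If $r(N)$ is finite, randomization removes this block at the price of a logarithmic factor.

We say that the oracle *supplies witnesses* if it returns values for the leading existential block of a true query and accepts these values as constants in later queries. Each constant counts as one symbol.

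**Theorem 4.2.** Let a net $N$ and an integer $\rho\ge r(N)$ be given, and assume that the oracle supplies witnesses. There is a randomized algorithm, using only $\exists\forall$ queries, whose result is always a core with at most
$$\lceil16\ln(2\rho)\rceil\cdot\mu(N)$$
events. Its expected time is polynomial in $|N|+\mu(N)+\log\rho$.

**Proof.** Since $r(N)$ is finite, a core exists. Put $n=\lceil16\ln(2\rho)\rceil$. The algorithm maintains a number $m$, initially $0$, and a list $L$ of reachable markings, initially empty. Let $\ell$ be the number of bits in an $m$-code, and let
$$V=\{w\mid w\text{ is an }m\text{-code and }L\subseteq\mathcal M(\beta(w))\}.$$
By Lemma 3.1, membership in $V$ is given by an existential formula. The algorithm repeats the following round.

1. While $V$ is empty, increase $m$.
2. Choose $i\in\{1,\dots,\ell+1\}$ uniformly. Then choose $n$ independent, uniformly random affine maps $h:\mathbb F_2^\ell\to\mathbb F_2^i$.
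3. For each $h$, find the lexicographically first $w\in V$ with $h(w)=0$, if there is one. Let $\beta$ be the union of the resulting prefixes $\beta(w)$.
4. If $\beta$ is a core, return it. Otherwise, append to $L$ a marking in $\mathit{succ}(\mathcal M(\beta))\setminus\mathcal M(\beta)$.

Steps 1 and 3 need only existential queries. In particular, position $j$ of $w$ denotes an event iff $\exists z\,(\mathit{run}(w,z)\wedge c_j)$. Step 4 asks the negations of the conjuncts of $\mathit{core}$, and a witness $z,y$ determines the new marking. This marking is reachable.

*Size.* For $m=\mu(N)$, a code of a smallest core belongs to $V$ for every $L$. Hence $m\le\mu(N)$ throughout, and $|\beta|\le n\mu(N)$.

*Progress.* Consider a round after step 1. With probability $1/(\ell+1)$, the chosen $i$ satisfies $2|V|\le2^i<4|V|$. Assume that it does. The values of a random affine map are uniform and pairwise independent. So a fixed $w\in V$ is the only zero of $h$ in $V$ with probability at least
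$$2^{-i}\big(1-|V|\,2^{-i}\big)\ge2^{-i-1}>\frac1{8|V|}.$$
For different $w$, these outcomes are mutually exclusive.

For $M\in\mathcal R$, put $V_M=\{w\in V\mid M\in\mathcal M(\beta(w))\}$. Call $M$ *frequent* if $|V_M|\ge|V|/2$. For a frequent $M$, each map yields a member of $V_M$ with probability at least $1/16$. The probability that no map does is therefore at most $(15/16)^n\le1/(2\rho)$.

By Lemma 2.2(d), $V_M$ depends only on the orbit of $M$. A union bound over at most $\rho$ orbits shows that, with probability at least $1/2$, the prefix $\beta$ represents every frequent marking. In that case step 4 either terminates or appends a marking that is not frequent, which more than halves $V$.

*Time.* Whatever happened before, a round thus terminates or halves $V$ with probability at least $1/(2\ell+2)$. For each $m$ there are at most $\ell+1$ such rounds. Let $\ell^*$ be the value of $\ell$ for $m=\mu(N)$. The number of rounds is stochastically dominated by a sum of $(\mu(N)+1)(\ell^*+1)$ independent geometric variables of mean $2\ell^*+2$.

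Every fixed moment of this sum is polynomial in $|N|+\mu(N)$. Round $j$ takes time polynomial in $|N|+\mu(N)+n+j$, so the expected time is as claimed. ∎

### 4.3. The complexity of exact minimization

Call a net *Boolean* if $\mathit{Col}=\{0,1\}$ and its guards and $\mathit{init}$ are propositional formulas.

**Proposition 4.3.** Given a Boolean net $N$ and a number $m$ in unary, deciding whether $N$ has a core with at most $m$ events is $\Sigma_3^p$-complete. Hardness holds for safe nets.

Consequently, unless $\Sigma_3^p=\Delta_3^p$, no deterministic algorithm using only $\exists\forall$ queries computes a smallest core of every safe Boolean net in time polynomial in $|N|+\mu(N)$.

**Proof.** The query $\exists w\,(\mathit{code}_m(w)\wedge\mathit{core}(w))$ is a quantified Boolean formula of type $\exists\forall\exists$ and of polynomial length. This proves membership.

For hardness, we reduce from the $\Sigma_3^p$-complete problem of deciding $\exists x\forall y\exists z\,\varphi(x,y,z)$, where $\varphi$ is propositional and $x,y,z\in\{0,1\}^n$ with $n\ge1$ [15]. The net has one token of color $0$ on each of the places $S,S_0,\dots,S_n$, and the following transitions.

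- For $0\le i\le n$ and $c\in\{0,1\}$, transition $a_i^c$ consumes from $S_i$ and puts color $c$ on $X_i$.
- Transition $g$ consumes from $S$ and puts arbitrary colors on $Z_1,\dots,Z_n$.
- Transition $f$ consumes $x_0$ from $X_0$, the vector $x$ from $X_1,\dots,X_n$, and $z$ from $Z_1,\dots,Z_n$. It puts $y$ on $Y_1,\dots,Y_n$ under the guard
$$\big(x_0=0\wedge\varphi(x,y,z)\big)\vee\big(x_0=1\wedge y=x\big).$$

The net is safe. Each of the $2n+3$ transitions other than $f$ labels exactly one event. Every core contains these events, since each produces a token that no other event produces. Together they represent all reachable markings in which the places $Y_i$ are empty.

The other reachable markings are the $2^n$ colorings of $Y_1,\dots,Y_n$, all of which can be reached with $x_0=1$. An event labeled $f$ is determined by the values $x_0,x$ that its causes produce. The only configuration containing it is its cone. If $x_0=1$, this cone represents just one coloring. If $x_0=0$, it represents the colorings $y$ with $\exists z\,\varphi(x,y,z)$.

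Hence $\mu(N)\le2n+4$ iff a single such event represents all colorings, which holds iff the given formula is true.

For the last claim, let $q$ be a monotone polynomial time bound for such an algorithm. Run it for $q(|N|+2n+4)$ steps, and accept iff it returns a core with at most $2n+4$ events. Its queries are $\Sigma_2^p$ questions, so this decides a $\Sigma_3^p$-complete problem in $\Delta_3^p$. ∎

## 5. Smallest prefixes versus adequate orders

An adequate order is a well-founded strict partial order $\prec$ on configurations that extends proper inclusion and is preserved by finite extensions. In [17], an event $e$ is a *cut-off\** event if
$$\mathcal M([e])\subseteq\bigcup_{C\prec[e]}\mathcal M(C).$$
It is a *cut-off* event if this holds with $C$ restricted to cones. The algorithms of [17] use one of these criteria, and omit exactly the events that have an event satisfying it among their proper causes.

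### 5.1. Safe nets

**Proposition 5.1.** For every $n\ge1$ there is a safe Boolean net $A_n$ with $3n+1$ transitions such that:

- $\mu(A_n)\le3n+1$ and $\nu(A_n)\le7n+1$;
- for every adequate order and either criterion, the complete prefix of [17] has at least $2^n$ non-cut-off events.

**Proof.** The net has control places $c_0,\dots,c_{n+1}$ and storage places $d_1,\dots,d_n$. Initially there is one token, of color $0$, on $c_0$. Transition $\mathit{next}_0$ moves it to $c_1$. For $1\le i\le n$ there are three transitions:

- $\mathit{up}_i$ replaces color $0$ on $c_i$ by $1$;
- $\mathit{any}_i$ replaces color $1$ on $c_i$ by an arbitrary color;
- $\mathit{next}_i$ moves the color on $c_i$ to $d_i$, and puts $0$ on $c_{i+1}$.

Every transition consumes only the unique control token. Thus every nonempty configuration is a chain, and so a cone.

For the upper bound, let $\beta$ be the chain labeled
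$$\mathit{next}_0,\ \mathit{up}_1,\mathit{any}_1,\mathit{next}_1,\ \dots,\ \mathit{up}_n,\mathit{any}_n,\mathit{next}_n.$$
The cone ending in $\mathit{any}_i$ represents all colorings of $d_1,\dots,d_{i-1},c_i$. The whole chain represents all colorings of $d_1,\dots,d_n$, with $0$ on $c_{n+1}$. Together with the initial marking, these are all reachable markings. So $\beta$ is a core.

For each $i$, there are four possible extensions that consume from $c_i$: one labeled $\mathit{next}_i$ after each of $\mathit{next}_{i-1}$ and $\mathit{up}_i$, and two labeled $\mathit{up}_i$ and $\mathit{any}_i$ after $\mathit{any}_i$. Thus $|\beta^+|=7n+1$.

For the lower bound, note that a chain without $\mathit{any}$-events represents exactly one marking. Let $e$, labeled $\mathit{any}_i$, be the first $\mathit{any}$-event of some chain. It needs color $1$, so it directly follows an event $e_2$ labeled $\mathit{up}_i$. This event needs color $0$, so it directly follows an event $e_1$ labeled $\mathit{next}_{i-1}$. Then
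$$\mathcal M([e])=\mathcal M([e_1])\cup\mathcal M([e_2]).$$
Both cones on the right are proper subsets of $[e]$. Hence $e$ satisfies both criteria, for every adequate order. No event of the computed prefix therefore has an $\mathit{any}$-event as a proper cause.

The $2^n$ reachable markings with a token on $c_{n+1}$ are represented only by cones of $\mathit{next}_n$-events. In the computed prefix, each such cone represents one marking, so there are at least $2^n$ of them. The direct predecessors of these $\mathit{next}_n$-events are pairwise distinct and do not satisfy the criterion. ∎

The events labeled $\mathit{any}_i$ in the small core add no marking when they are attached. Their use is to merge two cases, so that the continuation has to be unfolded only once. Algorithm 1 misses them too. Algorithm 2 returns $O(n)$ events on $A_n$. Since $|\mathcal R|<3\cdot2^n$, the algorithm of Theorem 4.2 with $\rho=3\cdot2^n$ returns $O(n^2)$ events.

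### 5.2. Nets with two tokens per place

In a P/T net, configurations $C_1,C_2$ with the same marking have isomorphic *futures*, that is, parts of the unfolding that can follow them. Call an adequate order *strongly preserved* (cf. [5]) if, for such configurations, $C_1\prec C_2$ implies
$$C_1\cup E\prec C_2\cup I(E)$$
for every label-preserving isomorphism $I$ between the futures and every configuration $E$ of the first future.

For safe nets, $I$ is unique and this is the usual requirement. The orders by cardinality [14] and by Parikh vectors [6] are strongly preserved in all P/T nets. No order of this kind achieves the bound of Theorem 2.3.

**Proposition 5.2.** Let $B_n$ be the disjoint union of two copies of $D_n$. It is a 2-bounded P/T net with $(n+1)^2$ reachable markings, on which Algorithm 1 returns a core of $2n$ events. Every strongly preserved adequate order leaves at least $2^{n+1}-2$ non-cut-off events, under either criterion.

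**Proof.** The first claims follow as in Examples 1.1 and 2.4. Write $e_u$ and $f_v$ for the events of the two copies. The configurations with the same marking as $[e_u]$ are the cones $[e_{u'}]$ with $|u'|=|u|$, and likewise in the second copy.

Suppose both copies contain a cut-off\* event. Then $[e_{u'}]\prec[e_u]$ and $[f_{v'}]\prec[f_v]$ for some words with $|u'|=|u|$ and $|v'|=|v|$.

In the second copy, exchange the two initial conditions of $d_j$ whenever $v_j\ne v'_j$. This induces an automorphism of its unfolding that maps $[f_v]$ to $[f_{v'}]$. Combined with any isomorphism between the futures within the first copy, it gives an isomorphism between the futures of $[e_{u'}]$ and $[e_u]$. Therefore
$$[e_{u'}]\cup[f_v]\prec[e_u]\cup[f_{v'}].$$
The same argument with the copies exchanged gives the reverse relation, a contradiction.

So one copy has no cut-off\* event, and hence no cut-off event. All its $2^{n+1}-2$ events are kept. ∎

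We make no claim about orders that are preserved only under a suitably chosen isomorphism. Proposition 5.1 has no such restriction.

## 6. Conclusions and outlook

For finite high-level nets with decidable guards, a complete finite prefix of the symbolic unfolding can be computed whenever one exists. This includes the bounded case left open in [17]. The bound of [6] on the number of non-cut-off events holds without safety, and with orbits in place of markings. Relative to an oracle for the guards, even a smallest complete prefix can be found in time polynomial in the sizes of the net and the result. It can be exponentially smaller than the prefix given by any adequate order, already for safe nets.

We have not implemented the algorithms, and their practical cost depends on how well solvers handle the queries. It remains open whether Theorem 4.2 can be derandomized, and whether a similar approximation is possible for symbolically compact nets with infinitely many orbits.
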